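\documentclass[10pt, conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hB}{\hat{B}}
\newcommand{\hb}{\hat{b}}
\newcommand{\hC}{\hat{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}[2]{\mathbb{E}_{#1}\!\left[#2\right]}

\begin{document}

\title{Capping the Adversary's Loss:\\
A Short Proof of Privacy under a Mismatched Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user who randomizes her public data in order to hide a private attribute
must usually design the randomization from an estimate of their joint
distribution. Salamatian et al.\ bounded the resulting errors in information
leakage and in distortion by functions of the $\mathcal{L}_1$ error of the
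estimate. We give a short proof of their theorem from first principles. We
cap the adversary's log-loss, after which the leakage bound follows from a
chain of three inequalities, the deepest of which is $\log x\le x-1$. The
argument covers every size of mismatch and every output alphabet, and it
needs no continuity theorem for entropy, coupling, auxiliary distribution or
data processing inequality. We also prove their quantization theorem in a
few lines.
\end{abstract}

\section{Introduction}\label{sec:intro}

Data that a person is happy to share, such as television ratings, can betray
data that she is not, such as her politics. In the framework of Calmon and
Fawaz \cite{CF}, she defends herself by passing the shared data through a
random mapping. The mapping is chosen to minimize the mutual information
between its output and the private data, within a distortion budget.

Salamatian et al.\ \cite{S} identified two obstacles to using this framework,
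and proved a theorem about each. The first obstacle is that the joint
distribution of the data, called the \emph{prior}, is known only
approximately. Their mismatched prior theorem \cite[Thm.~1]{S} says that an
$\mathcal{L}_1$ error $\delta$ in the prior changes the leakage by at most
$3\delta\log(|\cA||\cB|/\delta)$, where $\cA$ and $\cB$ are the private and
public alphabets. Their proof applies a continuity theorem for entropy
\cite[Thm.~17.3.3]{CT} three times. As written, it requires $\delta\le1/2$
and an output alphabet no larger than $\cB$, although the statement has
neither restriction.

Our main contribution is a simpler proof of this theorem, without the two
restrictions. The average of a \emph{bounded} cost barely moves when the
prior moves, so the only difficulty is that the log-loss is unbounded.
Donald and Horodecki \cite{DH}, and recently Berta et al.\ \cite{BCKLZ},
overcome this difficulty by constructing a nearby distribution whose
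logarithm is under control. We keep their idea of a bounded logarithm and
drop the construction: we cut the loss off at a fixed level and do not
renormalize. The capped loss is bounded, and lies below the original loss,
by definition. This leaves a single inequality to verify.

The second obstacle is the size of $\cB$, which \cite{S} reduces by
quantization. We prove the corresponding guarantee \cite[Thm.~2]{S} as well.
Here the underlying reasons are those of the original proof, and the saving
is only that no computation remains.

Section~\ref{sec:problem} fixes the setting. Sections~\ref{sec:mismatch}
and~\ref{sec:large} prove the two theorems. Section~\ref{sec:related}
compares our argument with earlier ones, and Section~\ref{sec:conclusion}
concludes.

\section{Problem Statement}\label{sec:problem}

\subsection{Notations}

Alphabets are finite. Logarithms are natural; the two theorems do not depend
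on the base. A subscript on $\mathbb{E}$, $H$ or $I$ names the underlying
distribution, and expectations range over outcomes of positive probability.
A conditional distribution given an event of probability zero is taken to be
uniform.

\subsection{Threat Model}

A user holds private data $A\in\cA$ and public data $B\in\cB$, with prior
$p=p_{A,B}$. She releases $\hB\in\hat{\cB}$, drawn from a mapping
$W(\hb|b)$. We also write $p$ for the joint law $p(a,b)W(\hb|b)$ and for its
marginals and conditionals, and likewise for any other prior $q$.

An adversary pays the log-loss $\log(1/u)$ if he assigns probability $u$ to
the true value of $A$. Knowing $p$, he pays on average $H_p(A)$ before the
release, and
\[
H_p(A|\hB)=\E{p}{\log\frac{1}{p(A|\hB)}}
\]
after it. The \emph{leakage} is his saving,
\begin{equation}\label{eq:J}
J(p,W)=I_p(A;\hB)=H_p(A)-H_p(A|\hB).
\end{equation}

\subsection{Privacy-Accuracy Framework}

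Given a distortion measure $d:\cB\times\hat{\cB}\to[0,\infty)$, with largest
value $d_{\max}$, and a budget $\Delta$, the design problem of \cite{CF} is
\begin{equation}\label{eq:opt}
\min_W\ J(p,W)\quad\text{subject to}\quad \E{p}{d(B,\hB)}\le\Delta .
\end{equation}

\section{Privacy under a Mismatched Prior}\label{sec:mismatch}

Let the mapping be designed for an estimate $q$ and applied to data drawn
from $p$. The mismatch is
\[
\delta=\sum_{a,b}|p(a,b)-q(a,b)|\in[0,2].
\]

\begin{theorem}[{\cite[Thm.~1]{S}}]\label{thm:mismatch}
Let $W$ be any mapping with $\mathbb{E}_q[d(B,\hB)]\le\Delta$, for instance
a solution of \eqref{eq:opt} for the prior $q$. Then
\begin{align}
|J(p,W)-J(q,W)|&\le 3\delta\log\frac{|\cA||\cB|}{\delta},\label{eq:leak}\\
\E{p}{d(B,\hB)}&\le\Delta+d_{\max}\,\delta,\label{eq:dist}
\end{align}
where the right side of \eqref{eq:leak} is read as $0$ if $\delta=0$.
\end{theorem}

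Both claims rest on the following standard remark about bounded costs.

\begin{lemma}\label{lem:bounded}
If $0\le f(a,b,\hb)\le M$ everywhere, then
$\E{p}{f}\le\E{q}{f}+M\delta/2$.
\end{lemma}

\begin{proof}
In $\sum_{a,b}(p(a,b)-q(a,b))\sum_{\hb}W(\hb|b)f(a,b,\hb)$, the inner sums
lie in $[0,M]$, and the positive values of $p(a,b)-q(a,b)$ add up to
$\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mismatch}]
Taking $f=d$ gives \eqref{eq:dist}.

For \eqref{eq:leak}, let $0<\theta\le1$ and put
\[
s(a,\hb)=\max\{q(a|\hb),\theta\},
\]
so that $\log(1/s)$ is the log-loss of $q$, capped at $\log(1/\theta)$. Then
\begin{align}
H_p(A|\hB)-|\cA|\theta
&\le\E{p}{\log\tfrac1s}\label{eq:one}\\
&\le\E{q}{\log\tfrac1s}+\tfrac\delta2\log\tfrac1\theta\label{eq:two}\\
&\le H_q(A|\hB)+\tfrac\delta2\log\tfrac1\theta.\label{eq:three}
\end{align}
Step \eqref{eq:two} is Lemma~\ref{lem:bounded}, and step \eqref{eq:three} is
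$s\ge q(a|\hb)$. Step \eqref{eq:one} follows from $\log x\le x-1$ and
$s\le q(a|\hb)+\theta$:
\begin{equation}\label{eq:gibbs}
\E{p}{\log\frac{s(A,\hB)}{p(A|\hB)}}
\le\sum_{a,\hb}p(\hb)s(a,\hb)-1\le|\cA|\theta .
\end{equation}

The chain also holds with $p$ and $q$ exchanged. It holds for every mapping,
including a constant one, for which $H(A|\hB)=H(A)$. It thus controls both
terms of \eqref{eq:J}, and
\begin{equation}\label{eq:general}
|J(p,W)-J(q,W)|\le\delta\log\tfrac1\theta+2|\cA|\theta .
\end{equation}

If $\delta>0$ and $|\cA|,|\cB|\ge2$, take
$\theta=\delta/(|\cA||\cB|)\le\frac12$. Then
$2|\cA|\theta\le\delta\le2\delta\log\frac1\theta$, and \eqref{eq:leak}
follows. In the remaining cases the left side of \eqref{eq:leak} is zero,
and the right side is nonnegative because $\delta>0$ forces
$|\cA||\cB|\ge2\ge\delta$.
\end{proof}

The proof is complete, and the rest of this section only draws further
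consequences from it. The alphabet $\cB$ entered solely through the choice
of $\theta$, and a better choice removes it.

\begin{proposition}\label{prop:better}
For every mapping $W$ and all priors with mismatch $\delta>0$,
\[
|J(p,W)-J(q,W)|\le\delta\log\frac{2e|\cA|}{\delta}.
\]
For $|\cA|=|\cB|=3$ and each $\delta\in(0,1)$, the left side can exceed
$\delta\log(1/\delta)$, so the leading coefficient cannot be lowered in
general.
\end{proposition}

\begin{proof}
For the bound, take $\theta=\delta/(2|\cA|)\le1$ in \eqref{eq:general}. For
the example, let $\hB=B$ and $\eps=\delta/2$. Both priors give mass
$(1-\eps)/2$ to each of $(1,1)$ and $(2,2)$. The prior $p$ puts the
remaining mass on $(3,3)$, while $q$ splits it equally between $(1,2)$ and
$(2,1)$. With $h$ the binary entropy, $J(p,W)=h(\eps)+(1-\eps)\log2$ and
$J(q,W)=\log2-h(\eps)$. Since $h(\eps)\ge\eps\log(1/\eps)$, their difference
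is at least $\delta\log(\sqrt2/\delta)$.
\end{proof}

For the television ratings studied in \cite{S}, $|\cA|=2$ and
$|\cB|=6^{50}$. At $\delta=0.01$, Theorem~\ref{thm:mismatch} allows a change
of about $2.85$ nats, and Proposition~\ref{prop:better} about $0.07$ nats.
Bounds that involve only $|\cA|$ were already known \cite{Sh,AS}; the point
is that here they cost no extra work.

\section{Privacy for Large Alphabets}\label{sec:large}

To shrink problem \eqref{eq:opt}, the method of \cite{S} picks a small set
$\cC$ of centers and sends each $b\in\cB$ to a nearest center $\psi(b)$. It
solves \eqref{eq:opt} for the aggregated prior
\[
p_{A,C}(a,c)=\sum_{b:\,\psi(b)=c}p_{A,B}(a,b),
\]
which yields a mapping $V$ from $\cC$ to $\cC$. The data is then released
through $W(\hat c|b)=V(\hat c|\psi(b))$. In this section $d$ obeys the
triangle inequality on $\cB\cup\cC$, as it does in the proof in \cite{S}.

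\begin{theorem}[{\cite[Thm.~2]{S}}]\label{thm:quant}
Suppose that $d(b,\psi(b))\le r$ for all $b\in\cB$, and that $V$ has average
distortion at most $\Delta$ under $p_{A,C}$. Then
\[
J(p_{A,B},W)=J(p_{A,C},V),
\]
and $W$ has average distortion at most $\Delta+r$ under $p_{A,B}$.
\end{theorem}

\begin{proof}
Draw $(A,B)$ from $p_{A,B}$, set $C=\psi(B)$, and draw $\hC$ from
$V(\cdot|C)$ with fresh randomness. This one experiment applies $W$ under
the prior $p_{A,B}$, and it also applies $V$ under the prior $p_{A,C}$. Both
leakages therefore equal $I(A;\hC)$. For the distortion, take expectations
in
\[
d(B,\hC)\le d(B,C)+d(C,\hC)\le r+d(C,\hC).\qedhere
\]
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Privacy}

Both theorems are due to Salamatian et al.\ \cite{S}, and our proof of
\eqref{eq:dist} is essentially theirs. To obtain \eqref{eq:leak}, they split
the leakage into three entropies, show that each of the three pairs of
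distributions is within $\delta$, and invoke \cite[Thm.~17.3.3]{CT}. That
result carries the analytic work, namely a modulus of continuity for
$-t\log t$ followed by a maximum entropy bound, and it is the source of the
condition $\delta\le1/2$. Diaz et al.\ \cite{DWCS} later studied mismatch
for several other leakage measures, by means of Lipschitz estimates.

\subsection{Continuity of Information Measures}

Theorem~\ref{thm:mismatch} is closely tied to general continuity bounds.
Zhang \cite{Z} bounds differences of entropies and of mutual informations by
coupling; see also Sason \cite{Sa}. The method of Alicki, Fannes and Winter
\cite{AF,W}, applied to mutual information by Shirokov \cite{Sh}, avoids any
dependence on the output alphabet. It normalizes the positive and negative
parts of $p-q$, writes one mixture in two ways, and uses both the concavity
and the approximate convexity of conditional entropy. Alhejji and Smith
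\cite{AS} found the sharp bound for conditional entropy by successively
rearranging the two distributions. These bounds are expressed through the
binary entropy, so a further estimate is needed to reach \eqref{eq:leak}.

\subsection{Bounded Losses}

Putting a floor under predicted probabilities is a familiar numerical
precaution with the log-loss, and \eqref{eq:gibbs} adapts the usual proof of
Gibbs' inequality. Donald and Horodecki \cite{DH} proved continuity of the
relative entropy of entanglement by mixing in the maximally mixed state, so
as to bound a logarithm. Xu \cite{X} studies how a minimum expected loss
varies with the distribution, in total variation among other distances.

The closest argument to ours, and the shortest earlier one that we know, is
the proof of the Alhejji--Smith bound by Berta et al.\
\cite[App.~A]{BCKLZ}. They form a complement of $q$ with the same output
marginal, mix it with $q$, and bound the mixture from both sides. They then
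expand the entropy difference into a linear term and three relative
entropies. Two of these are removed by data processing and the third is
estimated, and zero probabilities are handled by a limit. We share with them
the treatment of the linear term, which is step \eqref{eq:two}. Capping makes
the complement, the mixture, its two-sided bound, the expansion and the limit
unnecessary. The line \eqref{eq:gibbs} replaces data processing, and the
estimate of the third relative entropy reduces to
$\max\{v,\theta\}\ge v$.

Their argument extends to quantum states, which we do not treat. In the
classical case, capping gives up no precision. Let $k=|\cA|$ and
$\eps=\delta/2\in(0,1-1/k]$. Use Jensen's inequality in \eqref{eq:gibbs},
together with $\max\{v,\theta\}\le\theta+(1-\theta)v$ for $v\in[0,1]$. This
replaces $k\theta$ by $\log(1+(k-1)\theta)$. For
$\theta=\eps/((k-1)(1-\eps))\le1$, the chain
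\eqref{eq:one}--\eqref{eq:three} then gives
\[
|H_p(A|\hB)-H_q(A|\hB)|\le h(\eps)+\eps\log(k-1),
\]
which is the bound of \cite{AS}. The mixture in \cite{BCKLZ} is exactly the
normalization of the majorant $\theta+(1-\theta)q(a|\hb)$ of our $s$.

\section{Conclusion}\label{sec:conclusion}

Leakage and distortion are stable under a mismatched prior for the same
reason: the average of a bounded cost is stable. Distortion is bounded from
the start. The log-loss can be capped at $\log(1/\theta)$ for a price of
$|\cA|\theta$, and the choice $\theta=\delta/(|\cA||\cB|)$ gives the theorem
of Salamatian et al.\ for all priors and all mappings.

\end{document}
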